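# Limits of Dominance: The Exact Number of Latent Nodes Needed by Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The search for a latent variable model can skip any candidate that is dominated, meaning that another candidate gives the same observed distribution with no more parameters. Chen, Hua and Liu used this principle to restrict Generalized Latent Class (GLC) models to fewer than $3kn$ latent nodes. Here $n$ is the number of manifest variables, and each has at most $k$ latent parents. Their pruning rules are local, which leaves open whether a global rule could do much better.

We show that, when cardinalities are unrestricted, no rule can. For all $n\ge3$ and $k\ge1$, the best possible bound is exactly $3kn-5$. We construct models for which every dominating GLC model has at least this many latent nodes, whatever its manifest links, cardinalities and numbers of parents. The variables in these models have large state spaces, depending on $n$ and $k$. The same models force any safe pruning to retain at least $(n!)^k/8$ graphs, which is tight for the latent and cross links up to a factor $2^{O(kn)}$.

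## 1 Introduction

Latent class models explain the dependence among categorical variables by one unobserved variable. *Hierarchical latent class (HLC)* models replace that variable by a tree of latent variables. Zhang (2004) showed that only *regular* HLC models need to be searched, and that these have fewer than $3n$ latent nodes. Chen, Hua and Liu introduced ***generalized latent class (GLC)*** models, in which a manifest variable may have several latent parents as well as manifest parents. Their Theorem 3.6 extends the bound to $3kn$, where $k$ is the largest number of latent parents of a manifest variable.

Both bounds come from removing a few wasteful local patterns. A model without these patterns may still be dominated by a model with a very different graph. Zwiernik (2017, Section 1.3) points out that, even for trees, no general characterization of parameter-minimal models is known, so the quality of the reduction to regular models is unclear.

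Identifiability theory does not settle the matter. The classical results for trees with equal cardinalities (Chang 1996) involve at most $n-2$ latent nodes. Conditions that allow several latent parents, such as those of Lee and Gu (2025), require more manifest than latent variables. We know of no earlier lower bound matching $3kn$, even for $k=1$.

The ***main result*** of this paper is that, for $n\ge3$, dominance can guarantee $3kn-5$ latent nodes and no fewer. Thus neither the factor $k$ nor the constant $3$ can be improved. We prove more: every GLC model that dominates one of our examples contains its graph, up to subdivision of links.

The ***key difficulty*** is that the $k$ parents of a manifest variable are seen only through their joint state. A competing model may encode that state by $k$ entirely different variables, and place them anywhere in its own tree. We combine a sampling argument with entropy inequalities to show that every cheap encoding splits along the same lines as the original one.

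Several ingredients are borrowed. We use ranks of flattenings, as in phylogenetics (Allman and Rhodes 2008), and dimension counting, as in Geiger, Heckerman and Meek (1996). We also use a form of the separability condition from nonnegative matrix factorization (Donoho and Stodden 2003). The upper bound is the argument of Zhang and of Chen, Hua and Liu, with a sharper count.

## 2 Generalized Latent Class Models

In this section, we fix the definitions and describe the extremal models.

### 2.1 Basic definitions

Every variable $Z$ has a finite number $|Z|\ge2$ of states. We write $[n]=\{1,\dots,n\}$.

A ***GLC model*** is a Bayesian network with three kinds of links. The *latent links* form a rooted tree on the latent nodes. The *manifest links* form a directed acyclic graph on the manifest nodes. The *cross links* go from latent nodes to manifest nodes. A manifest node need not have a latent parent. An *uninstantiated* model specifies only the graph and the cardinalities.

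**Definition 2.1** (Chen, Hua and Liu) The dimension of a model $M$ is
$$Dim(M)=\sum_Z(|Z|-1)\prod_{U\in Pa(Z)}|U|.$$
A model $M'$ *dominates* $M$ if it has the same distribution on the manifest variables and $Dim(M')\le Dim(M)$.

The terms belonging to latent nodes add up to the *latent dimension*
$$\sum_{U\text{ latent}}(|U|-1)+\sum_{\text{latent links }UV}(|U|-1)(|V|-1).\tag{1}$$
Moving the root changes neither this number nor the distributions that the latent tree can represent. We therefore move it freely.

**Definition 2.2** The *skeleton* of a GLC model is the undirected graph of its latent and cross links, with only the manifest nodes labelled. A skeleton *extends* $G$ if it arises from $G$ by subdividing latent links and attaching trees of latent nodes that have no cross links.

### 2.2 Structure of the extremal models

Fix $n\ge3$ and $k\ge1$, and put $N=kn$. Let $\gamma$ be a positive integer and $b$ a prime, both chosen later. The latent tree has $3N-5$ nodes:

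- **Leaves** $X_1,\dots,X_N$, each with $b$ states.
- **Hubs** $H_2,\dots,H_{N-1}$, each with $(\gamma+1)b$ states. The hub $H_\ell$ is adjacent to $X_\ell$. In addition, $H_2$ is adjacent to $X_1$, and $H_{N-1}$ to $X_N$.
- **Bottlenecks** $B_2,\dots,B_{N-2}$, each with $2b$ states. The node $B_\ell$ is adjacent to $H_\ell$ and $H_{\ell+1}$.

Its latent dimension $\Delta$ satisfies $\Delta\le12N\gamma b^2$.

```
X1 -- H2 -- B2 -- H3 -- B3 -- H4 -- B4 -- H5 -- X6
      |           |           |           |
      X2          X3          X4          X5

Pa(Y1) = {X1,X4}   Pa(Y2) = {X2,X5}   Pa(Y3) = {X3,X6}
```
Figure 1: An extremal model for $n=3$ and $k=2$.

Divide $[N]$ into $k$ consecutive *blocks* of length $n$. A *coloring* is a map $\chi:[N]\to[n]$ that uses each color once in each block. The parents of the manifest variable $Y_i$ are the $k$ leaves of color $i$. Listed in order, they form a tuple $Z_i\in[b]^k$. Each $Y_i$ has $q=nb^k+\Delta+2$ states, and there are no manifest links.

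Call this uninstantiated model $m_\chi$, and its skeleton $G_\chi$. Then
$$Dim(m_\chi)=(q-1)nb^k+\Delta<(q-1)(nb^k+1)<(q-1)q.\tag{2}$$

### 2.3 Parameters of the extremal models

We begin with parameters that contain zeros. They are perturbed to positive ones at the end of the proof.

Identify $b^k$ of the states of $Y_i$ with $[b]^k$, and set $Y_i=Z_i$. The manifest distribution is then the distribution of the vector $x\in[b]^N$ of leaf states.

Choose disjoint sets $I_1,\dots,I_n\subset[b]$ of size $a=\lfloor b/n\rfloor$. For $A\subseteq[N]$, let
$$\Omega_A=\prod_{\ell\in A}I_{\chi(\ell)},\qquad\Omega=\Omega_{[N]}.$$

Each hub and bottleneck has $b$ *copy states*, labelled by $[b]$. Its remaining states are *free*, so a hub has $\gamma b$ free states and a bottleneck has $b$. For a leaf $X_\ell$, all states count as copy states, and those in $I_{\chi(\ell)}$ also count as free.

Let $\theta$ assign to each latent link a real matrix indexed by the free states of its ends. For $x\in\Omega$, define
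$$T_\theta(x)=\sum\ \prod_{\text{latent links }UV}\theta_{UV}(u,v),$$
where the sum runs over the free states of all hubs and bottlenecks. Put $T_\theta=0$ outside $\Omega$. Let $E(x)=1$ if $x$ is constant on each block, that is, if $Z_1=\dots=Z_n$. Otherwise let $E(x)=0$.

For positive $\theta$ and $\lambda>0$, the latent tree represents the distribution proportional to
$$T_\theta+\lambda E.\tag{3}$$
To see this, note that every link joins a hub to a node $U$ that is not a hub. Give the link the following potential.

- On pairs of free states, use $\theta$.
- On pairs of copy states, use the indicator that the labels agree. If $U$ is a bottleneck between two blocks, use instead the indicator that $U$ has label $1$.
- On all other pairs, use $0$.

Multiply the copy part of one potential by $\lambda$. In a configuration of nonzero weight, the hubs and bottlenecks are all in free states or all in copy states. The two cases give the two terms of (3). A Markov field on a tree is a Bayesian network on that tree, so we obtain an instance $M(\theta,\lambda)$ of $m_\chi$.

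The proof tests competing models against some special functions $T_\theta$. An *initial segment* is a set $\{1,\dots,j\}$ with $1\le j<N$, and a *final segment* is the complement of one. Let $\delta_x$ be the indicator of the point $x$.

**Lemma 2.3** Each of the following functions equals $T_\theta$ for some real $\theta$.

(a) The indicator of a set of at most $b$ points of $\Omega$.

(b) The function $\sum_{i\le s,\,j\le t}\delta_{(u_i,v_j)}$, where $s,t\le b$, $u_i\in\Omega_A$, $v_j\in\Omega_{A^c}$, and $A$ is a singleton or an initial segment.

(c) Any function supported on $\mathcal U\times I_{\chi(\ell)}\times\mathcal V$. Here $1<\ell<N$, and the sets $\mathcal U\subseteq\Omega_{\{1,\dots,\ell-1\}}$ and $\mathcal V\subseteq\Omega_{\{\ell+1,\dots,N\}}$ satisfy $|\mathcal U|,|\mathcal V|\le b$ and $|\mathcal U||\mathcal V|\le\gamma b$.

**Proof:** With zero-one matrices, a connected set of hubs and bottlenecks can share an index that takes at most $b$ values. Each adjacent leaf can be made any function of that index.

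For (a), let all hubs and bottlenecks share the index of the point.

For (b), suppose first that $A=\{\ell\}$. Let all hubs and bottlenecks share $j$, and give the link to $X_\ell$ the weight $\sum_i\delta_{u_i}(x_\ell)$. The case $|A^c|=1$ is symmetric. Otherwise a bottleneck separates $A$ from $A^c$. Fix its state, share $i$ on its left, and share $j$ on its right.

For (c), let $H_\ell$ hold $(u,v)\in\mathcal U\times\mathcal V$. Share $u$ on its left and $v$ on its right. Put the values of the function on the link $H_\ell X_\ell$. ■

## 3 Limits of Dominance

We first state the main theorem and prove its upper bound. We then prove the lower bound, and count the graphs that any pruning must retain.

### 3.1 The optimal bound

**Definition 3.1** Let $L(n,k)$ be the least $L$ with the following property. Every GLC model with $n$ manifest variables, each with at most $k$ latent parents, is dominated by a GLC model with at most $L$ latent nodes.

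Cardinalities are arbitrary in this definition, and the dominating model may use more than $k$ latent parents.

**Theorem 3.2** Let $n\ge3$ and $k\ge1$. Then $L(n,k)=3kn-5$.

Moreover, there are $\gamma$ and $b$, depending only on $n$ and $k$, such that the following holds for every coloring $\chi$. For a nonempty open set of strictly positive parameters of $m_\chi$, every dominating GLC model has no manifest links and has a skeleton that extends $G_\chi$.

### 3.2 What local pruning achieves

Given a GLC model, form a tree $S$ from its latent tree by ending each cross link in a new *pendant* node. Degrees below refer to $S$.

**Lemma 3.3** Suppose a GLC model has at most $N$ cross links, where $N\ge3$, and more than $3N-5$ latent nodes. Then it is dominated by a GLC model with one latent node fewer and strictly smaller dimension. No manifest variable has more latent parents than before.

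**Proof:** If a latent node has degree one, move the root elsewhere and delete the node.

Suppose two adjacent latent nodes $U,V$ have degree two, with $|U|\le|V|$. Root the tree at $U$, so that $V$ has a single child $Z$. Sum out $V$. Then $U$ replaces $V$ among the parents of $Z$, unless it is already one of them. The table of $Z$ does not grow, and the table of $V$ disappears.

If neither step applies, the leaves of $S$ are its $N'\le N$ pendant nodes. At most $N'-2$ nodes have degree three or more. Suppressing the nodes of degree two leaves at most $2N'-3$ edges, and each edge carried at most one suppressed node. This gives at most $3N'-5$ latent nodes, a contradiction. ■

Repeated use of the lemma gives $L(n,k)\le3kn-5$.

### 3.3 Rigidity (Proof of Theorem 3.2)

A skeleton that extends $G_\chi$ has at least $3N-5$ latent nodes, so it remains to prove the second assertion.

Throughout, $n,k,\gamma$ are fixed and $b$ is a sufficiently large prime. The estimates $O(\cdot)$ and $o(1)$ refer to $b\to\infty$. They are uniform over the coloring and the competing model. With $\rho=(2n)^{-N}$, we have $a\ge b/(2n)$ and $|\Omega|\ge\rho b^N$.

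• **Reduction to an Encoding.** Call a latent node a *terminal* if it has a manifest child.

**Lemma 3.4** Let a GLC model $M'$ dominate $M(\theta,\lambda)$. Then $M'$ has no manifest links, and its latent dimension is at most $\Delta$. Its parent sets $Pa(Y_i)$ are disjoint. The table of each $Y_i$ is a deterministic bijection from the configurations of $Pa(Y_i)$ onto $[b]^k$.

**Proof:** A manifest link costs at least $(q-1)q$ parameters, which (2) excludes. Hence, given its parents, $Y_i$ is independent of the other manifest variables.

Fix $i$ and $z\in[b]^k$. Consider the event that $Y_j=z$ for all $j\ne i$. It has positive weight under $E$. It has zero weight under $T_\theta$, since it involves at least two colors and the sets $I_j$ are disjoint. So this event forces $Y_i=z$.

The conditional distribution of $Y_i$ given the event is a mixture of rows of its table in $M'$. One row must therefore be the point mass at $z$. Thus the number $r_i$ of parent configurations is at least $b^k$.

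By (2), $\sum_ir_i<nb^k+1$. Hence $r_i=b^k$ for all $i$, and the tables are bijections. At most $\Delta$ parameters remain for the latent tree.

Since $b$ is prime, the cardinality of every terminal is a positive power of $b$. If two parent sets met, the terminals would have at most $b^{N-1}$ joint states. This is impossible, because they determine $x$, and all $|\Omega|>b^{N-1}$ points of $\Omega$ have positive probability. ■

Thus $M'$ determines an ***encoding*** $e$. It consists of the latent tree with its cardinalities, the sets $Pa(Y_i)$, and the $n$ bijections. The bijections combine into a bijection $\phi$ from $[b]^N$ to the joint states of the terminals. For a set $J$ of terminals, $\phi_J$ denotes the corresponding coordinates of $\phi$. By (1), only finitely many encodings have latent dimension at most $\Delta$.

Consider all functions
$$x\mapsto c\,P'(\text{terminals}=\phi(x)),$$
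where $c$ is real and $P'$ is a Markov distribution on the tree of $e$. Let $\mathcal F_e$ be their Zariski closure, that is, the common zero set of all polynomials that vanish on them. Call $e$ *full* if $T_\theta+\lambda E\in\mathcal F_e$ for all real $\theta$ and $\lambda$.

If $e$ is not full, the pairs $(\theta,\lambda)$ with $T_\theta+\lambda E\in\mathcal F_e$ form a proper algebraic set, which has measure zero. We may therefore fix a positive pair $(\theta,\lambda)$ such that **every GLC model dominating $M(\theta,\lambda)$ has a full encoding**.

From now on, $e$ is a full encoding. Setting $\lambda=0$ in the definition shows that $\mathcal F_e$ contains all the functions of Lemma 2.3.

Take the tree $S$ of $e$, and delete all nodes that lie on no path between two pendant nodes. Call the result $S'$. Removing a latent node $W$ of degree $d$ from $S'$ partitions the pendant nodes, and hence the terminals, into nonempty *branches* $J_1,\dots,J_d$. A union of some but not all of these branches is a *cut at $W$*.

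The branches are independent given $W$. So the functions that define $\mathcal F_e$ have the form
$$f(x)=\sum_{w=1}^{|W|}\prod_{r=1}^df_{r,w}(\phi_{J_r}(x)).$$
This has two consequences.

**(R)** Let $J$ be a cut at $W$ and $f\in\mathcal F_e$. The matrix of $f$ with rows indexed by $\phi_J$ and columns by $\phi_{J^c}$ has rank at most $|W|$. Indeed, vanishing of minors passes to the closure.

**(D)** If $\mathcal F_e$ contains every function supported on a set $Q$, then
$$|Q|\le|W|\sum_r|\phi_{J_r}(Q)|.$$
Indeed, the right side counts the unknowns $f_{r,w}(\cdot)$ on which the values of $f$ on $Q$ depend. If it were smaller than $|Q|$, these values would satisfy a nonzero polynomial relation throughout $\mathcal F_e$.

**Lemma 3.5** Every latent node $W$ of $S'$ satisfies $\rho b\le|W|=O(b)$. There are exactly $N$ terminals, each with $b$ states.

**Proof:** Take a cut at $W$. Its matrix has $b^N$ cells, at least $b$ rows and at least $b$ columns. So each row or column has at most $b^{N-1}$ cells, and at least $\rho b$ rows and columns are needed to cover $\Omega$.

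By König's theorem, $\Omega$ contains $\lceil\rho b\rceil$ cells in distinct rows and columns. Lemma 2.3(a) and (R) give $|W|\ge\rho b$.

There are at least three terminals, so $W$ has a latent neighbor in $S'$. Now (1) gives $(|W|-1)(\rho b-1)\le\Delta$, and hence $|W|=O(b)$. In particular, no terminal has $b^2$ or more states. ■

• **Alignment of Cuts.** Call a cut $J$ *inner* if $2\le|J|\le N-2$. For $x\in\Omega$, $A\subseteq[N]$ and a set $K$ of terminals, put
$$p_K(x\mid A)=\Pr\big[\phi_K(x')=\phi_K(x)\ \big|\ x'_A=x_A\big],$$
where $x'$ is uniform on $\Omega$.

**Lemma 3.6** Let $J$ be an inner cut. All but an $o(1)$ fraction of the points $x\in\Omega$ have both of the following properties.

(i) For each $\ell\in[N]$, some $K\in\{J,J^c\}$ satisfies $p_K(x\mid[N]\setminus\{\ell\})>1/\log b$.

(ii) For each initial segment $A$, some $K\in\{J,J^c\}$ and $A'\in\{A,A^c\}$ satisfy $p_K(x\mid A')>b^{-2/3}$.

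**Proof:** Let $A$ be a singleton or an initial segment. Let $s,t\le b$ be positive integers with $12st\le\rho b^2$. Call $x$ *exceptional* if, for both $K=J$ and $K=J^c$,
$$p_K(x\mid A^c)\le\frac1{12s}\quad\text{and}\quad p_K(x\mid A)\le\frac1{12t}.$$
Let $\varepsilon$ be the fraction of exceptional points. We claim that $\varepsilon=O(b/(st))$.

Draw $u_1,\dots,u_s\in\Omega_A$ and $v_1,\dots,v_t\in\Omega_{A^c}$ independently and uniformly, and put $x^{ij}=(u_i,v_j)$. Condition on $x^{ij}$ being a given exceptional point $x$. For each $K$, the probability that another point $x^{i'j'}$ has the same value of $\phi_K$ is at most

- $1/(12s)$, if $j'=j$;
- $1/(12t)$, if $i'=i$;
- $b^{N-2}/|\Omega|\le1/(12st)$ otherwise, because $J$ is inner.

By the union bound, $x^{ij}$ is alone in both its row and its column with probability at least $1/2$. Hence some outcome has at least $\varepsilon st/2$ points that are alone. They give an identity submatrix in the matrix of $\sum_{i,j}\delta_{x^{ij}}$. That matrix has rank $O(b)$ by Lemma 2.3(b), (R) and Lemma 3.5. The claim follows.

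For (i), take $A=\{\ell\}$, $s=\lfloor(\log b)/12\rfloor$ and $t=\lfloor\rho b/12\rfloor$. Every $x$ satisfies
$$p_K(x\mid\{\ell\})\le b^{N-2}/a^{N-1}\le1/(\rho b).$$
So a point that violates (i) at $\ell$ is exceptional.

For (ii), take $s=t=\lfloor b^{2/3}/12\rfloor$. A point that violates (ii) at $A$ is exceptional.

In both cases $st/b\to\infty$, and there are fewer than $2N$ conditions in all. ■

For each point that has both properties for all inner cuts, record a valid choice of $K$, and of $A'$, in each condition. There are at most $2^N$ cuts and at most $8^N$ records per cut. Hence the record is constant on some set $\Omega_0\subseteq\Omega$ with
$$|\Omega_0|\ge\eta|\Omega|,\qquad\eta=\tfrac12\,8^{-N2^N}.$$
It is essential that **$\eta$ does not depend on $\gamma$**.

Let $x$ now be uniform on $\Omega_0$, and let $h$ denote entropy to base $b$. We have $h(x)=h(\phi)=N-o(1)$. Each coordinate of $x$ or of $\phi$ has entropy at most one. By subadditivity,
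$$h(x_A)=|A|+o(1),\qquad h(\phi_K)=|K|+o(1)\tag{4}$$
for all $A$ and $K$.

**Lemma 3.7** For every inner cut $J$ there is an initial or final segment $\hat J$ of size $|J|$ such that
$$h(\phi_J\mid x_{\hat J})=o(1),\qquad h(x_{\hat J}\mid\phi_J)=o(1).\tag{5}$$
Complementary cuts receive complementary segments.

**Proof:** Suppose $p_K(x\mid A)>\tau$ throughout $\Omega_0$. Then, for each value of $x_A$, the function $\phi_K$ takes at most $1/\tau$ values on $\Omega_0$. So $h(\phi_K\mid x_A)\le\log_b(1/\tau)$.

By property (i), we can therefore partition $[N]$ into two sets $\hat K$, for $K=J$ and $K=J^c$, such that
$$h(\phi_K\mid x_{[N]\setminus\{\ell\}})=o(1)\quad\text{whenever }\ell\notin\hat K.$$
Submodularity of $A\mapsto h(\phi_K,x_A)$, together with (4), gives
$$h(\phi_K\mid x_{A\cap A'})\le h(\phi_K\mid x_A)+h(\phi_K\mid x_{A'})+o(1).$$
Intersecting over all $\ell\notin\hat K$ yields $h(\phi_K\mid x_{\hat K})=o(1)$.

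By (4), $|K|\le|\hat K|$ for both choices of $K$. The sizes on each side add up to $N$, so equality holds. Now (4) gives the second half of (5).

Let $A$ be an initial segment, and take $K$ and $A'$ from property (ii). By (4) and (5),
$$|\hat K\setminus A'|=h(\phi_K\mid x_{A'})+o(1)\le\tfrac23+o(1).$$
Thus one of the four intersections of $\hat J,\hat J^c$ with $A,A^c$ is empty.

By symmetry assume $1\in\hat J$. Take $A=\{1,\dots,j\}$, where $j=\min\hat J^c$. Then $A$ meets both $\hat J$ and $\hat J^c$. Also $A^c$ meets $\hat J^c$, since $|\hat J^c|\ge2$. So $A^c$ misses $\hat J$, which gives $\hat J=\{1,\dots,j-1\}$. ■

For $K=Pa(Y_i)$, define $\hat K=\chi^{-1}(i)$. Then (5) holds exactly, by Lemma 3.4. Suppose each of $K,K'$ is an inner cut or a parent set. Equation (5) gives $h(\phi_{K\cup K'})=h(x_{\hat K\cup\hat K'})+o(1)$, so (4) implies
$$|K\cap K'|=|\hat K\cap\hat K'|.\tag{6}$$

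• **Forcing the Hubs.** We next show that $S'$ can branch only three ways at a time, and only at large nodes.

**Lemma 3.8** Every node of $S'$ has degree at most three. A node $W$ of degree three satisfies $|W|\ge\kappa\gamma b$, where $\kappa=\eta/(24n)$.

**Proof:** Suppose a node has degree at least four. Group its branches into four nonempty sets $J_1,\dots,J_4$. Then $J=J_1\cup J_2$ and $J'=J_1\cup J_3$ are inner cuts, and each side of one meets each side of the other. By (6), the same holds for $\hat J$ and $\hat J'$. This is impossible for two partitions into an initial and a final segment.

Now let $W$ have degree three. Each branch with at least two terminals is an inner cut. By (6), the segments of these branches are disjoint, so there are at most two such branches. We choose an index $\ell$ with $1<\ell<N$.

- If there are two, their segments miss exactly one index, which we call $\ell$.
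- If there is one, its segment is $\{3,\dots,N\}$ or $\{1,\dots,N-2\}$. Take $\ell=2$ or $\ell=N-1$, respectively.
- If there are none, then $N=3$. Take $\ell=2$.

In all cases, every branch $J$ with $|J|\ge2$ has $\hat J=\{1,\dots,\ell-1\}$ or $\hat J=\{\ell+1,\dots,N\}$.

For such a branch, the nonnegative random variable $-\log_b\Pr(\phi_J\mid x_{\hat J})$ has mean $o(1)$ by (5). By Markov's inequality, it exceeds $1/4$ on an $o(1)$ fraction of $\Omega_0$. Remove these points for each such branch. The remaining set $\Omega_1$ has size at least $\eta|\Omega|/2$. On $\Omega_1$, each of these functions $\phi_J$ takes at most $b^{1/4}$ values for each value of $x_{\hat J}$.

Put $s=\lfloor\sqrt{\gamma b}\rfloor\le a$. Choose independent uniformly random $s$-element subsets $\mathcal U\subseteq\Omega_{\{1,\dots,\ell-1\}}$ and $\mathcal V\subseteq\Omega_{\{\ell+1,\dots,N\}}$. Let
$$Q=\Omega_1\cap(\mathcal U\times I_{\chi(\ell)}\times\mathcal V).$$
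The expected size of $Q$ is at least $\eta s^2a/2$. Fix a choice with at least this size.

A branch with one terminal has $|\phi_J(Q)|\le b$. Any other branch has $|\phi_J(Q)|\le sb^{1/4}\le b$. By Lemma 2.3(c), inequality (D) applies to $Q$. Therefore
$$|W|\ge\frac{|Q|}{3b}\ge\frac{\eta s^2a}{6b}\ge\frac{\eta\gamma b}{24n}.\qquad■$$

• **Forcing the Bottlenecks.** The constant $\kappa$ depends only on $n$ and $k$. Fix $\gamma>48N/\kappa^2$, and then fix a prime $b$ large enough for all the estimates above. Then
$$\kappa\gamma b>b,\qquad(\kappa\gamma b-1)^2\ge\tfrac14\kappa^2\gamma^2b^2>12N\gamma b^2\ge\Delta.$$
The first inequality shows that no terminal has degree three. The second, with (1), shows that no two nodes of degree three are adjacent.

Suppress the nodes of degree two in $S'$. The result has $N$ leaves, $N-2$ nodes of degree three, and $2N-3$ edges. Each of the $N$ outer edges carried a terminal. Each of the $N-3$ inner edges carried at least one latent node. Hence the number of latent nodes is at least
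$$(N-2)+N+(N-3)=3N-5.$$

It remains to identify the graph. The inner edges give $N-3$ distinct pairs of complementary inner cuts. By (6), they correspond to distinct partitions of $[N]$ into two segments of size at least two. There are exactly $N-3$ such partitions.

So the inner edges give cuts $J_2,\dots,J_{N-2}$ with $\hat J_j=\{1,\dots,j\}$. By (6), these cuts are nested, and $J_j$ contains as many parents of $Y_i$ as $\{1,\dots,j\}$ contains indices of color $i$. We can thus number the terminals so that $J_j$ consists of the first $j$, and terminal $\ell$ is a parent of $Y_{\chi(\ell)}$.

A leaf-labelled tree without nodes of degree two is determined by the splits of its edges (Buneman 1971). Restoring the suppressed and deleted nodes shows that the skeleton extends $G_\chi$.

• **Passing to Positive Parameters.** Consider the uninstantiated GLC models of dimension at most $Dim(m_\chi)$ that have a manifest link, or whose skeleton does not extend $G_\chi$. There are finitely many, and each represents a compact set of distributions.

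We have shown that none represents the manifest distribution of $M(\theta,\lambda)$. The same then holds for all nearby parameters of $m_\chi$, and these include an open set of strictly positive parameters. This completes the proof of Theorem 3.2. ■

### 3.4 Space complexity after any pruning

A linear bound on the number of latent nodes still leaves many graphs. Fix the manifest variables. Call a family of uninstantiated GLC models *safe* if every GLC model with at most $k$ latent parents per manifest variable is dominated by an instance of some member.

**Theorem 3.9** Let $n\ge3$ and $k\ge1$, and let each manifest variable have $q$ states, with $q$ as in the models of Theorem 3.2. Every safe family has at least $(n!)^k/8$ distinct skeletons. Some safe family has at most $(n!)^k\,2^{O(kn)}$ distinct skeletons.

**Proof:** There are $(n!)^k$ colorings, and a safe family contains an extension of each $G_\chi$. For $N\ge4$, such an extension determines $\chi$ up to reversing the order, exchanging the first two indices, and exchanging the last two. So it serves at most eight colorings. For $N=3$ there are only six colorings.

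Conversely, by Lemma 3.3, the models with at most $N$ cross links and at most $3N-5$ latent nodes form a safe family. Their trees $S$, with pendant nodes marked, have $2^{O(N)}$ shapes. The pendant nodes can be assigned to manifest variables in at most $n^N\le e^N(n!)^k$ ways. ■

## 4 Consequences for Learning

Chen, Hua and Liu guide their search by the BIC score. For $r$ records, this is the maximized log-likelihood minus $\frac12Dim(m)\log r$. On our examples, the score itself selects a graph of the extremal size.

**Corollary 4.1** Draw $r$ independent records from a model in the open set of Theorem 3.2. With probability tending to one as $r\to\infty$, every maximizer of BIC over all uninstantiated GLC models has skeleton $G_\chi$. In particular, it has exactly $3kn-5$ latent nodes.

**Proof:** Let $P$ be the true distribution, and let $d$ be the least dimension of a GLC model representing $P$. The saturated multinomial log-likelihood exceeds the log-likelihood of $P$ by an amount that is bounded in probability. Every model of dimension above $d$ pays an extra penalty of at least $\frac12\log r$. So, with probability tending to one, all such models lose to a model of dimension $d$ that represents $P$.

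Only finitely many models have dimension at most $d$. Those that do not represent $P$ are at positive distance from it, by compactness. They lose an amount of log-likelihood linear in $r$.

Hence every maximizer represents $P$ and has dimension $d$. By Theorem 3.2, its skeleton extends $G_\chi$. By Lemma 3.3 and the minimality of $d$, it has no additional nodes. ■

**Remarks.** a) *The assumption $n\ge3$ is needed.* For $k\ge2$ we have $L(2,k)\le4k-5$.

A model with a manifest link is dominated by a full table on $Y_1,Y_2$ together with an isolated binary root. Otherwise, suppose $Pa(Y_1)$ has no more configurations than $Pa(Y_2)$. Since $Y_1$ and $Y_2$ are independent given $Pa(Y_1)$, this set can serve as the parents of both. Now apply the two steps in the proof of Lemma 3.3 as long as possible. They leave at most $k$ terminals, $k-2$ other nodes of degree at least three, and $2k-3$ other nodes of degree two.

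b) *Star adjustment is not always safe.* Lemma 3.3 uses only island removal and tie integration, two of the three operations of Chen, Hua and Liu. The third applies to a *star*: a root with at least three pairwise nonadjacent children $C_i$ and more than $\prod_i|C_i|/\max_i|C_i|$ states. It can fail when the children have other parents.

Let a root $X$ with five states have binary manifest children $Y_1,Y_2,Y_3$. Add manifest variables $Y_4,Y_5$ with four states each, and the links $Y_1\to Y_4\to Y_2$ and $Y_1\to Y_5\to Y_3$. Then $X$ is a star, and the dimension is $61$.

The tables $P(y_4\mid y_1)$ and $P(y_5\mid y_1)$ are observable. Dividing by them leaves the $2\times8\times8$ array
$$\sum_xP(x)\,P(y_1\mid x)\,P(y_2\mid y_4,x)\,P(y_3\mid y_5,x).$$
Its factor matrices generically have Kruskal ranks $2$, $5$ and $5$. Kruskal (1977) proved that a decomposition into $t$ rank-one terms is unique, up to order and scaling, if these ranks sum to at least $2t+2$. As in Allman, Matias and Rhodes (2009), the parametrization is therefore generically finite-to-one.

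The finitely many uninstantiated Bayesian networks with at most $60$ parameters represent a set of dimension at most $60$. So, for generic parameters, every dominating model has dimension exactly $61$. It is then equivalent to a model with a star, and hence irregular under Definition 3.4 of Chen, Hua and Liu. Their Theorem 3.5, that every irregular model is dominated by a regular one, thus fails as stated. Their bound on latent nodes does not use stars and is unaffected.

## 5 Conclusions

For at least three manifest variables, pruning by dominance can reduce GLC models to $3kn-5$ latent nodes and, in the worst case, no further. Two local operations already attain this bound. They also attain the least possible number of skeletons, up to a factor $2^{O(kn)}$.

The lower bound uses very large state spaces, and it concerns exact dominance among GLC models. The corresponding bounds remain open for binary manifest variables, for competitors with a constant factor more parameters, and for competitors whose latent graph is not a tree.

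## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099-3132.

Allman, E. S. and Rhodes, J. A. (2008). Phylogenetic ideals and varieties for the general Markov model. *Advances in Applied Mathematics*, 40, 127-148.

Buneman, P. (1971). The recovery of trees from measures of dissimilarity. *Mathematics in the Archaeological and Historical Sciences*, 387-395.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137, 51-73.

Chen, Y., Hua, D. and Liu, F. *Dominance of Bayesian Networks and Efficient Learning of Generalized Latent Class Models*.

Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems 16*.

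Geiger, D., Heckerman, D. and Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *UAI-96*.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 95-138.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697-723.

Zwiernik, P. (2017). Latent tree models. arXiv:1708.00847.
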